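# Termination of Max-Plus Automata Learning Is Π¹₁-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okudono, Waga, Sekiyama and Hasuo proved that their L\*-style algorithm for max-plus automata terminates when every entry of the target is a finite rational number. They asked for terminating classes that allow $-\infty$. We show that no arithmetically definable class can be exhaustive: for automata with entries in $\mathbb Z\cup\{-\infty\}$, termination under every choice of counterexamples is $\Pi^1_1$-complete. This holds for their algorithm and for that of van Heerdt et al., when principal solutions are used and the table is extended in a fair computable order, such as the shortlex order. The hard instances differ from one another in only two entries, and each is learned with two equivalence queries if the first counterexample is well chosen. We also prove that termination under some choice of counterexamples, and finite generation of the Hankel rows, are $\Sigma^0_2$-complete.

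## 1 Introduction

**Background.** Angluin's algorithm L\* [3] collects values of an unknown language in a table, turns the table into an automaton, and refines the table when an oracle returns a counterexample. Van Heerdt et al. [7] formulated this scheme for weighted finite automata (WFAs) over any semiring. Okudono et al. [12] studied the max-plus semiring, and gave a variant that closes the columns of the table as well as its rows.

The latter algorithm can diverge. It terminates, whichever counterexamples it receives, if all entries of the target are rational and different from $-\infty$ and linear systems are solved by principal solutions [12, §5]. The first question left open in [12, §6] is to find a terminating class in which $-\infty$ may occur. We determine how hard it is to describe the largest such class.

**Why Counterexamples Matter.** One might expect termination to be governed by a finiteness property of the Hankel matrix. The divergent example of [12] has rows that are not finitely generated, and the termination proof uses that there are finitely many rows up to scaling. Properties of this kind are *arithmetical*: they can be written with quantifiers over words and integers.

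We show that no such property characterizes termination. In our construction the oracle chooses nodes of a computable tree as counterexamples. The table combines prefixes of one counterexample with suffixes of another. If two chosen nodes lie on different branches, one such combination exposes a hidden state and the algorithm finishes. The oracle can therefore continue forever exactly when the tree has an infinite branch.

**Contributions.** We consider both algorithms, with principal solutions and a fair computable selection rule, on WFAs with entries in $\mathbb Z\cup\{-\infty\}$.

- We give a construction that makes the growth of a max-plus table follow membership in an ordinary language (§3, §4).
- We prove that termination for every oracle is $\Pi^1_1$-complete, already for a fixed alphabet, number of states and pattern of $-\infty$ entries (§5). Hence every arithmetical sufficient condition misses a terminating target. No single computable ordinal provides ranking functions for all terminating targets.
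- We prove that termination for some oracle, and finite generation of the Hankel rows, are $\Sigma^0_2$-complete. No function computable from the halting problem bounds the size of the output (§6).

**Notations.** Products of vectors and matrices are max-plus products, while $+$ and $-$ are the ordinary operations. Vectors are compared coordinatewise. The unit vector $e_i$ has $0$ at $i$ and $-\infty$ elsewhere. A *multiple* of $x$ is a vector $c\otimes x$ with $c$ finite. The *null vector* has only entries $-\infty$.

**Related Work.** Sufficient conditions for termination over general semirings appear in [7]. Apart from [12], the closest work is that of Daviaud and Johnson [6]. They classify functions by whether a correct automaton can be built from Hankel rows, and how it can be found. Theorem 14 gives the complexity of deciding whether a Hankel automaton in their sense exists. In contrast, determinizability of tropical automata is decidable [1]. Ferreira, Batz and Silva [8] give a sufficient termination condition for an SMT-based learner, to which our results do not apply. We know of no earlier classification of the problems studied here.

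Several ingredients are borrowed. Undecidability for tropical automata goes back to Krob [9], and checking counter machine runs by weights follows Almagor, Boker and Kupferman [2]. Undecidability with a bounded number of states appears in [5]. Our letters that isolate single states resemble the anchors of Moerman and Sammartino [11], who proved residuality undecidable for nominal automata. That countable nondeterminism can make termination $\Pi^1_1$-complete is classical for programs [4]. Here the program is a fixed learning algorithm, and only its target varies.

## 2 Preliminaries

### 2.1 Weighted Automata and Learning

A max-plus WFA $(\Sigma,\alpha,\beta,(A_\sigma)_\sigma)$ has *forward vectors* $\delta(p)=\alpha A_p$ and *backward vectors* $\eta(s)=A_s\beta$. Its language $f$ satisfies $f(ps)=\delta(p)\eta(s)$. We write $H(P,S)$ for the matrix $(f(ps))_{p\in P,s\in S}$.

**Definition 1 (the two algorithms).** Both algorithms maintain a prefix-closed set $P$ and a suffix-closed set $S$, initially $\{\epsilon\}$.

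A word $p\sigma\in P\Sigma$ is *eligible* if $H(p\sigma,S)$ is not a linear combination of the rows of $H(P,S)$. The procedure Enclose-Row adds eligible words to $P$, one per *row step*, until there are none. Dually, Enclose-Column adds words of $\Sigma S$ to $S$ by *column steps*.

- Algorithm R ([7], as described in [12, §3.3]) calls Enclose-Row.
- Algorithm RC ([12, Algorithm 1]) calls Enclose-Row and Enclose-Column in turn, until neither adds a word.

The algorithm then submits a *hypothesis* to the equivalence oracle. The hypothesis has states $P$, initial vector $e_\epsilon$ and final vector $H(P,\epsilon)$. Its matrices solve $X_\sigma H(P,S)=H(P\sigma,S)$. We use the *principal solution*
$$X_\sigma(p,p')=\min\{f(p\sigma s)-f(p's) : s\in S,\ f(p's)\ne-\infty\},\tag{1}$$
read as $-\infty$ if the set is empty.

If the hypothesis is correct, the algorithm stops. Otherwise the oracle returns a word $w$ on which it is wrong. Algorithm R adds all suffixes of $w$ to $S$. Algorithm RC writes $w=p\sigma s$, with $p$ the longest prefix in $P$, and adds all suffixes of $s$. The table is then closed again. □

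The oracle may choose any counterexample, and need not be computable. A *selection rule* chooses among eligible words. It is *fair* if no word stays eligible forever during an infinite call of either procedure. For example, taking the shortlex-least eligible word is fair. Throughout the paper we fix a fair computable rule.

We use two facts from [12, §3.1], writing $H=H(P,S)$. If $X_\sigma H=H(P\sigma,S)$ for all $\sigma$, then
$$X_sH(P,\epsilon)=H(P,s)\qquad(s\in S).\tag{2}$$
If also $HY_\sigma=H(P,\sigma S)$ for all $\sigma$, then
$$X_\sigma H=HY_\sigma,\qquad e_\epsilon HY_p=H(p,S)\qquad(p\in P).\tag{3}$$
Such $Y_\sigma$ exist for each hypothesis of RC. In particular, that hypothesis is correct on $P$, so the factorization $w=p\sigma s$ exists.

**Lemma 2 (progress).** *Every counterexample adds to $S$ a word whose column, restricted to $P\cup P\Sigma$, is not a linear combination of the old columns.*

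*Proof.* Let $S$ be the old set and $h$ the refuted hypothesis. Suppose that every $s$ in the enlarged set has a vector $y_s$ with $H(P\cup P\Sigma,s)=H(P\cup P\Sigma,S)y_s$. Then the old matrices $X_\sigma$ also solve the enlarged system, so (2) holds for the enlarged set.

For R this gives $h(w)=f(w)$. For RC, (2) and (3) give
$$h(p\sigma s)=e_\epsilon X_pX_\sigma Hy_s=H(p,S)Y_\sigma y_s=H(p\sigma,S)y_s=f(p\sigma s).$$
In both cases $w$ is not a counterexample. □

### 2.2 Two Complete Problems

Let $K_0,K_1,\dots$ be a standard enumeration of the recursively enumerable subsets of $\mathbb N$. Identify numbers with finite sequences of numbers by a computable bijection. Two numbers are *comparable* if one sequence is a prefix of the other, and a *chain* is a set of pairwise comparable numbers. The symbol $<$ keeps its numerical meaning.

The set $\{n:K_n\text{ is finite}\}$ is $\Sigma^0_2$-complete, and well-foundedness of computable trees is $\Pi^1_1$-complete [13]. A tree has an infinite branch exactly when it contains an infinite chain. Hence $\{n:K_n\text{ contains no infinite chain}\}$ is $\Pi^1_1$-hard. A $\Pi^1_1$-hard set is not $\Sigma^1_1$, and in particular is not arithmetical.

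## 3 Making a Table Follow a Language

Let $E=(\Gamma,\alpha,\beta,(E_\gamma)_\gamma)$ be a WFA with states $1,\dots,d$, where $d\ge2$. Assume that it is *triangular*, meaning $E_\gamma(i,j)=-\infty$ for $j>i$. Put
$$V=\{w\in\Gamma^*:f_E(w)<0\}.$$
We build a target in which the learner finds all states of $E$ at once, while one further state is visible only on $V$.

**Definition 3 (the target $\widehat E$).** The states are $0,1,\dots,d$ and $g$. The initial vector is $e_0$ and the final vector is $e_d$. The alphabet $\Sigma$ consists of $\Gamma$, letters $r_0,\dots,r_{d-1}$, and two brackets. The transitions are as follows.

- A letter $\gamma\in\Gamma$ acts by $E_\gamma$ on $1,\dots,d$, and loops at $g$ with weight $0$.
- The letter $r_i$ leads from $i$ to $i+1$ with weight $0$.
- The letter $\langle$ leads from $d$ to each $j\in\{1,\dots,d\}$ with weight $\alpha_j$, and to $g$ with weight $0$.
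- The letter $\rangle$ leads to $1$ from each $j\in\{1,\dots,d\}$ with weight $\beta_j$, and from $g$ with weight $0$. □

From now on $f,\delta,\eta$ refer to $\widehat E$. Put
$$\rho_i=r_0\cdots r_{i-1},\qquad \rho=\rho_d,\qquad \rho'=r_1\cdots r_{d-1},\qquad \widehat w=\rho\langle w\rangle\rho'.$$
For $u,v,w\in\Gamma^*$ and $t\in\Sigma^*$ we have $f(\widehat w)=\max(0,f_E(w))$ and
$$\delta(\rho_i)=e_i,\qquad \delta(\rho\langle u)=(-\infty,\alpha E_u,0),\qquad \eta(v\rangle t)=\eta(t)_1\otimes(-\infty,E_v\beta,0).$$

If $\delta(p)_g$ is finite, then $p$ ends in $\langle u$ for a unique $u\in\Gamma^*$, and $\delta(p)$ is a multiple of $\delta(\rho\langle u)$. We call $u$ the *label* of the row $p$. If $\eta(s)_g$ is finite, then $s$ begins with $v\rangle$ for a unique $v\in\Gamma^*$, the *label* of the column $s$. Rows with the same label are multiples of each other, and so are columns.

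Let $\delta^\circ$ and $\eta^\circ$ omit the coordinate $g$, and put $f^\circ(p,s)=\delta^\circ(p)\eta^\circ(s)$. Then $f(ps)\ge f^\circ(p,s)$, and
$$f(ps)>f^\circ(p,s)\iff p\text{ and }s\text{ have labels }u\text{ and }v\text{ with }uv\in V.\tag{4}$$
We write $P_\Gamma$ and $S_\Gamma$ for the sets of labels in $P$ and $S$. They are prefix-closed and suffix-closed, respectively. A *unit column for $i$* is a word whose backward vector is a multiple of $e_i$.

**Lemma 4 (start).** *The first hypothesis is constantly $-\infty$. After the first counterexample, $S$ contains unit columns for $1,\dots,d$, and the next $d$ steps add $\rho_1,\dots,\rho_d$ to $P$. At every later hypothesis, $S$ also contains a unit column for $0$.*

*Proof.* Words of length at most one have weight $-\infty$, so the initial table is closed and gives the stated hypothesis.

The first counterexample has the form $r_0t$, where $t$ is read along a path from $1$ to $d$. Before this path first reaches $d$, it can increase its state only by the letters $r_i$. It therefore uses each of $r_1,\dots,r_{d-1}$. The suffix beginning at such a use of $r_i$ is a unit column for $i$, and $\epsilon$ is one for $d$. Both algorithms put these suffixes in $S$.

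Suppose $P=\{\rho_0,\dots,\rho_m\}$ with $m<d$. The unit column for $m+1$ shows that $\rho_{m+1}$ is eligible. By triangularity, every other word of $P\Sigma$ has a forward vector supported in $\{1,\dots,m\}$, and is not eligible.

Finally, every word of finite weight begins with $r_0$ and is a unit column for $0$. Algorithm R adds $r_0t$ itself. For RC, the word $r_0t\in\Sigma S$ has finite weight, so column-closedness forces some word of $S$ to have finite weight. □

The next two lemmas concern the execution after these $d$ steps.

**Lemma 5 (what can be added).**

1. *Each row step adds a word $\rho\langle u$ with a new label $u\in\{\epsilon\}\cup P_\Gamma\Gamma$, and $uv\in V$ for some $v\in S_\Gamma$.*
2. *At most one column step adds an unlabelled word. Every other one adds a new label $v\in\{\epsilon\}\cup\Gamma S_\Gamma$, and $uv\in V$ for some $u\in P_\Gamma$.*
3. *Each further counterexample adds a new label $v$ to $S_\Gamma$ such that $uv\in V$ for some $u\in\{\epsilon\}\cup P_\Gamma\Gamma$.*

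*Proof.* A row that agrees with $f^\circ$ on $S$ is a combination of the rows $\rho_0,\dots,\rho_d$. A row with an old label is a multiple of an existing row. By (4), an eligible word thus has a new label $u$ with $uv\in V$ for some $v\in S_\Gamma$. By induction on the steps, this word is $\rho\langle$ or extends some $\rho\langle u'\in P$ by a letter of $\Gamma$. This proves item 1.

A column beginning with $r_0$ is null or is a unit column for $0$, so at most one is added by a column step. Every other column $s$ has $\eta(s)_0=-\infty$. If it agrees with $f^\circ$ on $P$, it is a combination of the unit columns for $1,\dots,d$. Item 2 follows from (4).

For item 3, take the column given by Lemma 2. It has no old label. Since the old $S$ has unit columns for $0,\dots,d$, it differs from $f^\circ$ somewhere on $P\cup P\Sigma$. Apply (4). □

**Lemma 6 (what must be added).** *Suppose that at some moment of a call of Enclose-Row we have $u\in\{\epsilon\}\cup P_\Gamma\Gamma$, $v\in S_\Gamma$ and $uv\in V$. Then eventually, during this call, $P_\Gamma$ contains a word $u'$ with $\alpha E_{u'}\le\alpha E_u$.*

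*Dually, if $u\in P_\Gamma$, $v\in\{\epsilon\}\cup\Gamma S_\Gamma$ and $uv\in V$ during a call of Enclose-Column, then during this call $S_\Gamma$ eventually contains a word $v'$ with $E_{v'}\beta\le E_v\beta$.*

*Proof.* By fairness, $p=\rho\langle u\in P\Sigma$ is eventually not eligible. At that moment write
$$H(p,S)=\bigoplus_{p'\in P}\lambda_{p'}\otimes H(p',S).$$
The unit columns give $\lambda_{p'}+\delta(p')_i\le\delta(p)_i$ for $1\le i\le d$. Choose $s\in S$ with label $v$, and let $p'$ attain the maximum in column $s$. Since $\eta(s)_0=-\infty$,
$$\lambda_{p'}+f^\circ(p',s)\le f^\circ(p,s)<f(ps)=\lambda_{p'}+f(p's).$$
Thus $p'=\rho\langle u'$ for some $u'$, and $f(p's)=\eta(s)_g=f(ps)$. Hence $\lambda_{p'}=0$, and $\alpha E_{u'}\le\alpha E_u$.

For the dual statement, some $s\in\Sigma S$ has label $v$. When $v=\epsilon$, take $s={\rangle}t$, where $r_0t$ was the first counterexample. Apply the same argument to the rows $\rho_0,\dots,\rho_d$ and $\rho\langle u$. It yields $s'\in S$ and a finite $\mu$ with $\mu\otimes\eta^\circ(s')\le\eta^\circ(s)$ and $\mu+\eta(s')_g=\eta(s)_g$. The label of $s'$ is the required $v'$. □

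## 4 The Hard Targets

### 4.1 The Language

We use deterministic counter machines [10]. A transition has a source, a target, a guard made of zero and nonzero tests, and an integer vector that is added to the counters. Fix a machine that behaves as follows when started with $N$ in counter 1 and zero in the others.

1. It takes a transition $\sharp$ that adds $n$ to counter 2. This is the only transition leaving the initial state, which has no incoming transitions. Nothing else in the machine depends on $n$.
2. It enumerates $K_n$ until $N$ appears.
3. For each $M<N$ incomparable with $N$, it puts $M$ in counter 1 and takes a transition $\natural$ that changes no counter. It takes $\natural$ at no other time.
4. It restores the initial counter values and takes a transition $\flat$ with no guard or update. This is the only transition into the halting state, which has no outgoing transitions.

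Let $\Delta$ be the set of transitions, and let $\Lambda=\{a_1,\dots,a_c\}$ have one letter per counter. Put $a=a_1$, $\Gamma_0=\Lambda\cup\Delta$ and $\Gamma=\Gamma_0\cup\{\dagger\}$. Counter values are written as blocks $a_1^{k_1}\cdots a_c^{k_c}$. For $N\in K_n$, the halting run is the word
$$w_N=C_0\tau_1C_1\tau_2\cdots C_{m-1}\tau_m=a^N\sharp\,y_N,$$
where $C_0=C_{m-1}=a^N$ and $\tau_m=\flat$. We may assume $m\ge3$. Let $W=\{w_N:N\in K_n\}$.

Call a prefix of $w_N$ *identifying* if it contains a letter of $\Delta$. Call a suffix *identifying* if it contains two. Either one displays a complete block $a^N$ at its end of the word, so we have:

> **(I)** An identifying prefix or suffix belongs to only one word of $W$. If $w_N=uv$, or $w_N=u\sigma v$ with $\sigma$ a letter, then $u$ or $v$ is identifying. The suffix $y_N$ is identifying.

A *bridge* is a word $a^M\sharp\dagger\natural\,a^M\gamma x$ with $\gamma\in\Gamma_0\setminus\{a\}$ and $x\in\Gamma_0^*$. The third stage of the machine gives:

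> **(B)** Let $M,N\in K_n$. There are a prefix $u$ of $w_M$ and a suffix $v$ of $w_N$ such that $u\dagger v$ is a bridge if and only if $M<N$ and $M,N$ are incomparable. In that case $u=a^M\sharp$, and $v$ is a suffix of $y_N$.

### 4.2 The Automaton

**Lemma 7.** *There is a computable sequence of triangular WFAs $E=E^{(n)}$ over $\Gamma$, with entries in $\mathbb Z\cup\{-\infty\}$ and differing only in two entries of $\alpha$, with the following properties.*

1. *The language $V$ consists of $W$, the bridges, and all words with at least two letters $\dagger$.*
2. *There are states $\ell,q$ with $(\alpha E_w)_\ell=-|w|$ and $(E_w\beta)_q=0$ for $w\in\Gamma_0^*$. Both values are $-\infty$ if $w$ contains $\dagger$.*
3. *If $w$ contains two letters $\dagger$, then $\alpha E_w$ and $E_w\beta$ are null.*
4. *If $x$ is $e_i$ or $e_iE_\gamma$, and $x\beta$ is finite, then the finite values of $xE_v\beta$, for $v\in\Gamma^*$, are bounded below.*

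*Proof.* A *test* consists of a pattern $L_1^*D_1L_2^*\cdots D_{k-1}L_k^*$ and an integer affine function of the letter counts in its $k$ starred factors. Each $L_i$ is a possibly empty subset of $\Gamma_0$. Each $D_i$ is a subset of $\Gamma_0$, except that one of them may be $\{\dagger\}$. A word *passes* if the function is negative on every factorization that matches the pattern.

We realize a test by a path of $k$ states. The $i$-th state has loops on $L_i$, weighted by the coefficients of the function, and moves on $D_i$ to the next state with weight $0$. The first state is the only initial state, and its initial weight is the constant term. The last state is the only final state, with weight $0$. A disjoint union of tests has a negative value exactly on the words that pass all of them. Numbering each path backwards makes the union triangular.

The zero function *forbids* a pattern. The function $F-1$ enforces $F\le0$, and two such tests enforce an equation.

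For words without $\dagger$, forbid the following patterns:

- $\epsilon$, $\ \Gamma_0^*(\Gamma_0\setminus\{\flat\})$, and $a^*(\Gamma_0\setminus\{a,\sharp\})\Gamma_0^*$;
- $\Gamma_0^*a_ja_i\Gamma_0^*$ for $i<j$;
- $\Gamma_0^*\tau\Lambda^*\tau'\Gamma_0^*$ when the target of $\tau$ is not the source of $\tau'$.

A surviving word lists blocks along a control path from $\sharp$ to $\flat$, starting with a block $a^N$. Enforce the guard and update of $\sharp$ on the pattern $\Lambda^*\sharp\Lambda^*\Delta\Gamma_0^*$. Enforce those of each $\tau\notin\{\sharp,\flat\}$ on $\Gamma_0^*\Delta\Lambda^*\tau\Lambda^*\Delta\Gamma_0^*$. By determinism, the words of $\Gamma_0^*$ that pass are exactly those of $W$. The parameter $n$ occurs only in two constant terms, $n-1$ and $-n-1$.

For words with one $\dagger$, forbid the left parts
$$a^*,\qquad a^*(\Gamma_0\setminus\{a,\sharp\})\Gamma_0^*,\qquad a^*\sharp\Gamma_0\Gamma_0^*,$$
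each followed by $\dagger\Gamma_0^*$. Also forbid the right parts
$$\epsilon,\qquad(\Gamma_0\setminus\{\natural\})\Gamma_0^*,\qquad\natural a^*,$$
each preceded by $\Gamma_0^*\dagger$. Enforce equality of the two exponents on $a^*\sharp\dagger\natural\,a^*(\Gamma_0\setminus\{a\})\Gamma_0^*$. Among words with one $\dagger$, exactly the bridges pass.

Add an isolated state $\ell$ with initial weight $0$, final weight $-\infty$, and loops of weight $-1$ on $\Gamma_0$. Let $q$ be the last state of any test that enforces an inequality. No path reads two letters $\dagger$, so items 1–3 hold.

For item 4, the vector $x$ is supported in one test and is finite at its last state. If the test forbids a pattern, all its weights are zero. Otherwise its last state has zero-weight loops on all of $\Gamma_0$, and is entered on letters of $\Gamma_0$. The vector $x$ is supported on the last two states, so $xE_v\beta=-\infty$ if $v$ contains $\dagger$. For all other $v$ we have $xE_v\beta\ge x\beta$. □

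Our targets are the automata $A^{(n)}=\widehat{E^{(n)}}$. They differ only in two entries of the matrix of $\langle$.

## 5 Termination for Every Oracle

**Theorem 8.** *Consider R or RC, with principal solutions and a fair computable selection rule. Deciding whether it terminates for every oracle on a given WFA with entries in $\mathbb Z\cup\{-\infty\}$ is $\Pi^1_1$-complete. More precisely:*

1. *It terminates on $A^{(n)}$ for every oracle if and only if $K_n$ contains no infinite chain.*
2. *For every $n$, some oracle makes it terminate on $A^{(n)}$ at its second equivalence query.*

The proof has five steps.

- **Step 1.** Until a row label contains $\dagger$, every long word of $W$ gives a counterexample.
- **Step 2.** An oracle that follows a chain keeps $\dagger$ out of the labels.
- **Step 3.** Once there is a row label, any label containing $\dagger$ forces termination.
- **Step 4.** Every infinite execution, whatever its counterexamples, yields an infinite chain.
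- **Step 5.** We combine these facts with the upper bound.

### 5.1 Step 1: Long Words Are Counterexamples

**Lemma 9.** *Let $h$ be a hypothesis other than the first, built when $P_\Gamma\subseteq\Gamma_0^*$. If $w\in W$ is longer than every word of $P_\Gamma$, then $h(\widehat w)<0=f(\widehat w)$.*

*Proof.* The unit columns of Lemma 4 give
$$X_\sigma(p,p')\otimes\delta^\circ(p')\le\delta^\circ(p\sigma).\tag{5}$$
The state $g$ can be left only on $\rangle$. For every other letter $\sigma$, the vector $\delta^\circ(p\sigma)$ is therefore a max-plus linear function of $\delta^\circ(p)$.

Take a path of finite weight in the hypothesis on $\widehat w$. Suppose it reaches $p$ with weight $c$ after reading $\rho\langle w$. Induction with (5) gives
$$c\otimes\delta^\circ(p)\le\delta^\circ(\rho\langle w).$$
If $p$ has a label $u$, the coordinate $\ell$ gives $c-|u|\le-|w|$, so $c<0$. If $p$ has no label, then $\delta(p)_g=-\infty$. In both cases
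$$\theta:=\max\bigl(f_E(w),\,c+\delta(p)_g\bigr)<0,\qquad c\otimes\delta^\circ(p\rangle)\le\theta\otimes e_1.$$
Continue to apply (5) along $\rangle\rho'$. The path ends in a state $p'$ with a weight $c'$ such that $c'\otimes\delta^\circ(p')\le\theta\otimes e_d$. The final weight of $p'$ is $\delta(p')_d$, so the total weight is at most $\theta$. Thus every path has negative weight. □

### 5.2 Step 2: A Chain Gives an Infinite Execution

**Proposition 10.** *If $K_n$ contains an infinite chain, then some execution on $A^{(n)}$ is infinite.*

*Proof.* The oracle first returns $\rho$, whose suffixes have no labels. To each later hypothesis it returns $\widehat{w_N}$, where $N$ is the least element of the chain with $|w_N|\ge|P|$.

We claim that $P_\Gamma$ always consists of prefixes, and $S_\Gamma$ of suffixes, of the words $w_N$ used so far. Counterexamples preserve this invariant.

By Lemma 5, a step can add the label $\epsilon$ only after some $w_N$ has been used. Any other label added by a step is $u\sigma$ or $\sigma v$, where $u\in P_\Gamma$, $v\in S_\Gamma$ and $u\sigma v\in V$. The numbers used form a chain, so (B) gives $\sigma\ne\dagger$. Hence $u\sigma v\in W$. By (I), it is one of the words already used. This proves the claim.

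Every word of $P_\Gamma$ has length less than $|P|$. By the claim and Lemma 9, each answer of the oracle is a counterexample, and the algorithm never stops. □

### 5.3 Step 3: The Letter † Forces Termination

**Lemma 11.** *Suppose that at some moment $P_\Gamma\neq\emptyset$ and a word of $P_\Gamma\cup S_\Gamma$ contains $\dagger$. Then the execution is finite.*

*Proof.* By Lemma 5(1), $S_\Gamma$ is also nonempty, so both sets contain $\epsilon$.

Consider a call of Enclose-Row that is running at the first such moment or starts later. If no row label contains $\dagger$, then some $v\in S_\Gamma$ does, and $\dagger v\in V$. Lemma 6 then produces $u\in P_\Gamma$ with $\alpha E_u\le\alpha E_\dagger$. The coordinate $\ell$ shows that $u$ contains $\dagger$.

In either case we obtain a row label $u$ containing $\dagger$. Now $u\dagger\in V$, so Lemmas 6 and 7(3) produce a row with forward vector $e_g$. The set $P$ then supplies every unit forward vector, and no row is ever eligible again.

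The dual argument, with $q$ in place of $\ell$, shows that a call of Enclose-Column produces a unit column for $g$. After that, only a unit column for $0$ can still be added by a column step.

*Algorithm RC.* The first such moment follows a row step, a column step or a counterexample. So each of the two procedures is running or is called before the next equivalence query. By the above, this query is reached, and $S$ then contains unit columns for all states. By Lemma 2 there is no counterexample.

*Algorithm R.* The set $P$ is fixed from the next hypothesis on. Each of its rows has a finite entry, in a unit column or in a column with label $\epsilon$. By (1), each entry $\lambda=X_\sigma(p,p')$ is then nonincreasing in $\mathbb Z\cup\{-\infty\}$. We show that it stabilizes.

We may assume that $\lambda$ stays finite. Let $\lambda_0$ be its first value. By (5), $f(p\sigma s)\ge\lambda_0+f(p's)$ whenever $f(p's)=f^\circ(p',s)$.

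In any other column, $p'$ has a label, $s$ has a label $v$, and $f(p's)=\eta(s)_g$. The term in (1) is then
$$\max\bigl(\delta(p\sigma)_g,\ xE_v\beta\bigr),$$
where $x$ consists of the coordinates $1,\dots,d$ of $\delta(p\sigma)$. These terms are bounded below if $\delta(p\sigma)_g$ is finite.

Suppose that $\delta(p\sigma)_g=-\infty$. Since $p'$ has a label and $\lambda$ stays finite, $xE_v\beta$ is finite for every $v\in S_\Gamma$, including $v=\epsilon$. By Definition 3 and the form of the words in $P$, the vector $x$ is a multiple of some $e_i$ or $e_iE_\gamma$. Lemma 7(4) again bounds the terms below.

Thus the hypothesis changes only finitely often. It changes after every counterexample, because by (2) the new hypothesis is correct on that counterexample. So the execution is finite. □

### 5.4 Step 4: An Infinite Execution Gives a Chain

**Proposition 12.** *If some execution on $A^{(n)}$ is infinite, then $K_n$ contains an infinite chain.*

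*Proof.* Let $U$ and $Z$ be the unions of all values of $P_\Gamma$ and $S_\Gamma$.

*No label contains $\dagger$.* Suppose $U=\emptyset$. Lemma 5 then allows only finitely many steps, so a second counterexample arrives. By Lemma 5(3) it adds a label $v\in V$. Lemma 6, with $u=\epsilon$, makes $P_\Gamma$ nonempty, a contradiction. Hence $U\ne\emptyset$, and Lemma 11 gives $U\cup Z\subseteq\Gamma_0^*$.

*Every call is finite.* Suppose a call of Enclose-Row is infinite. König's lemma gives labels $u_1,u_2,\dots$, each a proper prefix of the next. By Lemma 5, $u_iv_i\in W$ for words $v_i$ in the finite set $S_\Gamma$. If some $u_i$ is identifying, then all later ones are prefixes of one word of $W$. Otherwise every $v_i$ is identifying, so the $u_i$ are prefixes of finitely many words. Both cases are impossible. The argument for Enclose-Column is symmetric, after discarding the finitely many labels present at the start of the call.

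It follows that Enclose-Row is called infinitely often. Call $(u,v)$ a *visible pair* if $u\in\{\epsilon\}\cup U\Gamma$, $v\in Z$ and $uv\in V$. We claim:

> **(∗)** If $(u,v)$ is visible, then $uv\in W$. If moreover $v$ is identifying, then $u\in U$.

Indeed, Lemma 6 gives $u'\in U$ with $\alpha E_{u'}\le\alpha E_u$. The coordinate $\ell$ shows that $u$ contains no $\dagger$, so $uv\in W$. Also $f_E(u'v)\le f_E(uv)<0$, so $u'v\in W$. If $v$ is identifying, then $u'=u$.

Let $J$ be the set of $N\in K_n$ such that $w_N=uv$ for some visible pair. The execution has infinitely many steps or counterexamples. By Lemma 5, all but finitely many of them supply a visible pair with a new row label or a new column label. So there are infinitely many visible pairs, and $J$ is infinite.

*Every $N\in J$ satisfies $a^N\sharp\in U$ and $y_N\in Z$.* Write $w_N=uv$ with $(u,v)$ visible. If $a^N\sharp$ is a proper prefix of $u$, it lies in $U$ by prefix-closedness. Otherwise $v$ ends in $y_N$ and is identifying, so $u\in U$ by (∗). Moving the first letter of $v$ to the end of $u$ then gives another visible pair. Repeating this shows $a^N\sharp\in U$. By Lemma 5(1), some $v'\in Z$ satisfies $a^N\sharp v'\in W$, and (I) gives $v'=y_N$.

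*The set $J$ is a chain.* Suppose that $M<N$ in $J$ are incomparable. By (B), $a^M\sharp\dagger v$ is a bridge for some suffix $v$ of $y_N$. Since $a^M\sharp\in U$ and $v\in Z$, the pair $(a^M\sharp\dagger,\,v)$ is visible. This contradicts (∗). □

### 5.5 Step 5: Completing the Proof

*Proof of Theorem 8.* Propositions 10 and 12 give item 1, and hardness follows from §2.2.

For the upper bound, eligibility is decidable by computing and checking a principal solution. It is also decidable whether a given word is a counterexample to a given hypothesis. The finite partial executions therefore form a tree that is computable uniformly from the target. Termination for every oracle says that this tree has no infinite branch, which is a $\Pi^1_1$ statement.

For item 2, let the first counterexample be $\rho\langle\dagger\dagger\rangle\rho'$. Its suffix $\dagger\dagger\rangle\rho'$ is a unit column for $g$. Since $\dagger\dagger\in V$, Lemma 6 makes $P_\Gamma$ nonempty. By Lemma 11 the second equivalence query is reached. At that point $S$ has unit columns for all states, so the hypothesis is correct by Lemma 2. □

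A *ranking function* into an ordinal $\xi$ assigns an element of $\xi$ to each finite partial execution, and decreases strictly when the execution is extended.

**Corollary 13.** *Under the assumptions of Theorem 8, the following hold.*

1. *Let $\mathcal C$ be an arithmetical, or even $\Sigma^1_1$, class of WFAs on which the algorithm terminates for every oracle. Then it also terminates for every oracle on some $A^{(n)}\notin\mathcal C$.*
2. *For every computable ordinal $\xi$ there is an $n$ such that all executions on $A^{(n)}$ are finite, but they admit no ranking function into $\xi$.*

*Proof.* If item 1 failed, a $\Pi^1_1$-hard set would be $\Sigma^1_1$. The existence of a ranking function into a fixed computable well-order is a $\Sigma^1_1$ condition that implies termination. So item 2 follows from item 1. □

## 6 Termination for Some Oracle

Deleting $\dagger$ removes the way to isolate the state $g$. The outcome then no longer depends on the oracle.

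**Theorem 14.** *Consider R or RC as in Theorem 8. For WFAs with entries in $\mathbb Z\cup\{-\infty\}$, both of the following properties are $\Sigma^0_2$-complete:*

1. *the algorithm terminates for some oracle;*
2. *finitely many rows of the Hankel matrix generate all its rows.*

*Moreover, no total function computable from the halting problem bounds the number of output states in terms of the target, even on targets where every execution is finite.*

*Proof.* Property 1 says that some finite partial execution ends in a hypothesis that is correct on all words. This is $\Sigma^0_2$.

Property 2 says that there are a finite $Q\ni\epsilon$ and matrices $X_\sigma$ with $X_\sigma H(Q,s)=H(Q\sigma,s)$ for all $\sigma$ and $s$. The finite Hankel entries are integers, so rounding the finite coefficients up preserves these equations. Hence this property is also $\Sigma^0_2$.

Let $B^{(n)}$ be $A^{(n)}$ with the letter $\dagger$ deleted. It is an instance of Definition 3 with $V=W$. Lemmas 4–6 apply to it, and so does the proof of Lemma 9.

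Suppose $K_n$ is finite. Only finitely many pairs satisfy $uv\in V$, so every execution is finite by Lemma 5. By (4), all rows are generated by the rows $\rho_i$ and the rows $\rho\langle u$ with $u$ a prefix of a word of $W$.

Suppose $K_n$ is infinite. Every hypothesis is wrong by Lemmas 4 and 9, so no execution terminates. Let $Q$ index a generating set of rows, and let $N\in K_n$. Express the row $\rho\langle a^N\sharp$ by rows of $Q$, and put $s=y_N\rangle\rho'$. The displayed inequality in the proof of Lemma 6 gives $p'\in Q$ with $f(p's)>f^\circ(p',s)$. By (4) and (I), $p'$ has label $a^N\sharp$. These labels are distinct for distinct $N$, so $Q$ is infinite.

Both properties of $B^{(n)}$ are thus equivalent to finiteness of $K_n$, which proves hardness.

Finally, Lemma 9 shows that a correct hypothesis for $B^{(n)}$ has more than $N$ states for each $N\in K_n$. Suppose a function $b(n)$, computable from the halting problem, bounded this number whenever $K_n$ is finite. Then $K_n$ would be finite exactly when it has no element above $b(n)$. This is decidable from the halting problem, which is impossible for a $\Sigma^0_2$-complete set. □

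## 7 Conclusions & Future Work

With principal solutions and a fair computable selection rule, termination of the two max-plus learners for every oracle is as hard as well-foundedness of computable trees. The termination theorem of [12] can be extended to particular classes with $-\infty$ entries, but no arithmetical condition captures all terminating targets. This remains true among targets that a helpful oracle lets the algorithm learn with two equivalence queries.

Our alphabet and number of states are constants that come from a universal counter machine, and we have not tried to minimize them. It is open how few letters and states suffice. It is also open whether termination is equally hard for learners that do not take their states from the Hankel matrix, such as that of [8].
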